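# A short proof of the $2n-1$ step bound for a class of box constrained quadratic programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cambini and Sodini proved that a strictly convex separable quadratic function of $n$ variables, plus any real multiple of the square of an affine function, can be minimized over a box in at most $2n-1$ iterations of $O(n)$ arithmetic operations each. We give a short proof of this result. The signs of the partial derivatives force every minimizer onto the projection of a fixed line onto the box, and this projection consists of at most $2n-1$ segments. The same argument covers convex and nonconvex problems. We also lower the total cost from $O(n^2)$ to $O(n\log n)$, and show that this order is optimal for the whole class in the algebraic computation tree model.

**Keywords** Quadratic programming, box constraints, global optimization, breakpoints.

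**AMS Math. Subj. Class.** 90C20, 90C26, 90C60.

**JEL Class. Syst.** C61, C63.

## 1 Introduction

Best and Chakravarti [4] and Gómez [11, 12] gave $O(n^2)$ methods for minimizing over a box the function

$$f(x)=\frac12x^TDx+c^Tx+\frac12k\,(h^Tx+h_0)^2,$$

where $D$ is a positive diagonal matrix and $k\ge0$. The problem is related to a taxation model of Yitzhaki [16]. Cambini and Sodini [7] removed the sign restriction on $k$, so that $f$ may be nonconvex. Their main result is that, for any given real $k$, a global minimizer can be found in at most $2n-1$ iterations of $O(n)$ operations each.

Their proof is the only one of the full statement known to us. (We follow the report [7], and have not been able to consult the later journal article [8].) It reduces the problem to the case $D=I$, $h>0$, and slices the box by the levels of $h^Tx$. A sensitivity analysis of the Karush-Kuhn-Tucker system then follows the optimal solution from slice to slice. Convex and nonconvex problems have separate algorithms, and the iterations are counted by a monotonicity argument.

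The purpose of this note is to prove the result without any of these steps. The whole proof is in Section 2. One partial derivative shows that every minimizer lies on an explicit polygonal curve, and it remains to minimize a quadratic of one variable on each segment.

The ingredients are known. The curve is the one used for the convex quadratic knapsack problem by Helgason, Kennington and Lall [13] and by Brucker [5]. The closest work is that of Becker and Fadili [1] and Becker, Fadili and Ochs [2]. For strictly convex $f$, they use duality to locate the minimizer on this curve, at the unique root of a monotone scalar equation, which they solve in $O(n\log n)$ operations. Breakpoint methods for related strictly convex problems are given in [15]. Without convexity the equation may have several roots, and a root need not give a minimizer. Our observation is that the equation need not be solved: it is enough that the minimizers lie on the curve, and this requires neither duality nor convexity. For $k<0$ and rational data, polynomial solvability also follows from a much more general theorem of Del Pia [9], which does not give the bounds considered here.

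The later sections are not needed for the main result. Section 3 reduces the cost to $O(n\log n)$ for every $k$, identifies the curve with the one followed in [7], and gives a stopping criterion. Section 4 proves a matching lower bound for algebraic computation trees, using nonconvex instances. In Section 5 the square is replaced by a more general function.

## 2 Solution algorithm for the basic problem

We consider the problem

$$P:\ \begin{cases}\min\ f(x)=q(x)+\frac12k\,(h^Tx+h_0)^2\\ x\in B=\{x\in\mathbb R^n:\ l\le x\le u\}\end{cases}\qquad\text{with}\quad q(x)=\frac12x^TDx+c^Tx,$$

where $D=\mathrm{diag}(d_1,\dots,d_n)$ with all $d_i>0$, $c,h,l,u\in\mathbb R^n$ with $l\le u$, and $k,h_0\in\mathbb R$. This is the most general problem of [7], called $P_G$ there. By an *operation* we mean an exact addition, subtraction, multiplication, division or comparison of real numbers.

### 2.1 A curve through all the minimizers

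For $\lambda\in\mathbb R$, let $x(\lambda)$ be the projection of $D^{-1}(\lambda h-c)$ onto $B$, that is,

$$x_i(\lambda)=\text{the point of }[l_i,u_i]\text{ nearest to }\frac{\lambda h_i-c_i}{d_i},\qquad i=1,\dots,n. \tag{2.1}$$

**Lemma 2.1** *Every minimizer $\hat x$ of $P$ equals $x(\lambda)$ for some $\lambda\in\mathbb R$.*

*Proof* Take $\lambda=-k(h^T\hat x+h_0)$ and $y_i=(\lambda h_i-c_i)/d_i$. Then

$$\frac{\partial f}{\partial x_i}(\hat x)=d_i\hat x_i+c_i-\lambda h_i=d_i(\hat x_i-y_i).$$

If $\hat x_i>y_i$, this derivative is positive, so minimality forces $\hat x_i=l_i$. If $\hat x_i<y_i$, it is negative, so $\hat x_i=u_i$. In both cases, and also when $\hat x_i=y_i$, the point of $[l_i,u_i]$ nearest to $y_i$ is $\hat x_i$. □

### 2.2 Solution algorithm

If $h_i=0$, the component $x_i(\lambda)$ is constant. Otherwise it is affine between the two *breakpoints*

$$\frac{d_il_i+c_i}{h_i}\qquad\text{and}\qquad\frac{d_iu_i+c_i}{h_i}, \tag{2.2}$$

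and constant on either side of them. If $h=0$, the curve is the single point $x(0)$, which solves $P$ by Lemma 2.1. From now on we assume $h\ne0$.

**Algorithm**

1) List the breakpoints, with repetitions, as $\lambda_1\le\dots\le\lambda_m$.

2) For $j=1,\dots,m-1$, minimize $f$ on the segment joining $x(\lambda_j)$ and $x(\lambda_{j+1})$.

3) Return the best point found.

□

### 2.3 Correctness and finiteness

**Theorem 2.1** *For every $k\in\mathbb R$, the algorithm returns a global minimizer of $P$ after at most $2n-1$ iterations of step 2). Each iteration takes $O(n)$ operations, and the total is $O(n^2)$.*

*Proof* The map $x(\lambda)$ is affine on each $[\lambda_j,\lambda_{j+1}]$, and constant on $(-\infty,\lambda_1]$ and on $[\lambda_m,+\infty)$. Its image is therefore the union of the $m-1\le2n-1$ segments of step 2). These segments lie in $B$. Problem $P$ has a minimizer by compactness, and by Lemma 2.1 one of the segments contains it. Hence the point returned is optimal.

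On a segment with endpoints $x$ and $x+\Delta$ we have

$$f(x+\theta\Delta)=f(x)+\theta\,\nabla f(x)^T\Delta+\frac12\theta^2\left(\Delta^TD\Delta+k(h^T\Delta)^2\right),\qquad0\le\theta\le1.$$

The endpoints and the three coefficients take $O(n)$ operations to compute. A polynomial of degree at most two is minimized on an interval in $O(1)$ operations, by comparing the endpoints and, if it lies between them, the vertex of the parabola. Finally, sorting the breakpoints takes $O(n\log n)$ operations. □

This completes the proof of the result of Cambini and Sodini.

## 3 Algorithm enhancements

Write

$$\xi(\lambda)=h^Tx(\lambda)+h_0,\qquad z(\lambda)=f(x(\lambda)).$$

### 3.1 Iterations in constant time

The quadratic on each segment can be updated from the previous one. The same device is used to compute the Cauchy point in gradient projection methods [6].

For each $i$ with $h_i\neq0$, let $s_i\le t_i$ be the two breakpoints (2.2). Give $s_i$ the weight $h_i^2/d_i$ and $t_i$ the weight $-h_i^2/d_i$. Let $b_j$ be the sum of the weights of the first $j$ entries in the sorted list, with ties broken arbitrarily.

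**Lemma 3.1** *For $j=1,\dots,m-1$ and $0\le\theta\le\lambda_{j+1}-\lambda_j$,*

$$\xi(\lambda_j+\theta)=\xi(\lambda_j)+b_j\theta, \tag{3.1}$$

$$z(\lambda_j+\theta)=z(\lambda_j)+b_j\bigl(\lambda_j+k\xi(\lambda_j)\bigr)\theta+\frac12b_j(1+kb_j)\theta^2. \tag{3.2}$$

*Proof* We may assume $\lambda_j<\lambda_{j+1}$. Let $M=\{i:\ h_i\ne0,\ s_i\le\lambda_j<t_i\}$, so that $b_j=\sum_{i\in M}h_i^2/d_i$. On $[\lambda_j,\lambda_{j+1}]$ the components outside $M$ are constant, and those in $M$ satisfy $d_ix_i(\lambda)+c_i=\lambda h_i$. Hence, in the interior of this interval,

$$\xi'(\lambda)=b_j,\qquad\frac{d}{d\lambda}q(x(\lambda))=\sum_{i\in M}\lambda h_i\,\frac{h_i}{d_i}=\lambda b_j. \tag{3.3}$$

Thus $z'(\lambda)=b_j(\lambda+k\xi(\lambda))$, and integration gives both formulas. □

**Theorem 3.1** *For every $k\in\mathbb R$, problem $P$ can be solved by an initialization of $O(n\log n)$ operations, at most $2n-1$ iterations of $O(1)$ operations each, and $O(n)$ final operations.*

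*Proof* Sort the breakpoints, and compute all the $b_j$ and the values $\xi(\lambda_1)$, $z(\lambda_1)$. In iteration $j$, minimize (3.2) on its interval, and obtain $\xi(\lambda_{j+1})$ and $z(\lambda_{j+1})$ by setting $\theta=\lambda_{j+1}-\lambda_j$. Store only the best value found and its parameter $\lambda^*$. At the end, compute $x(\lambda^*)$ from (2.1). The same segments are searched as in Theorem 2.1, so this point is optimal. □

### 3.2 Optimal level solutions and stopping criteria

Let $\xi_{min}$ and $\xi_{max}$ be the extreme values of $h^Tx+h_0$ on $B$. By (2.1), the function $\xi(\lambda)$ is continuous and nondecreasing, with $\xi(\lambda_1)=\xi_{min}$ and $\xi(\lambda_m)=\xi_{max}$. So the curve meets every feasible level.

Put $k_0=-1/(h^TD^{-1}h)$. The Cauchy-Schwarz inequality gives

$$\Delta^TD\Delta\ge-k_0(h^T\Delta)^2\qquad\text{for all }\Delta\in\mathbb R^n, \tag{3.4}$$

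with equality at $\Delta=D^{-1}h$. In particular, $f$ is convex on $\mathbb R^n$ exactly when $k\ge k_0$, which is the threshold found in [7].

The first part of the next result is the classical Lagrangian argument [10, 13].

**Theorem 3.2** *Let $\lambda\in\mathbb R$, $y\in B$ and $\tau=h^Ty+h_0-\xi(\lambda)$. Then:*

*i) if $\tau=0$ and $y\ne x(\lambda)$, then $q(y)>q(x(\lambda))$;*

*ii) $f(y)\ge z(\lambda)+\bigl(\lambda+k\xi(\lambda)\bigr)\tau+\frac12(k-k_0)\tau^2$.*

*Proof* Put $x=x(\lambda)$ and $\Delta=y-x$, so that $\tau=h^T\Delta$. By (2.1), the number $d_ix_i+c_i-\lambda h_i$ can be positive only if $x_i=l_i$, and negative only if $x_i=u_i$. Hence $(Dx+c-\lambda h)^T\Delta\ge0$, and

$$q(y)-q(x)=(Dx+c)^T\Delta+\frac12\Delta^TD\Delta\ge\lambda\tau+\frac12\Delta^TD\Delta.$$

This proves i). For ii), apply (3.4) and add $\frac12k\bigl((\xi(\lambda)+\tau)^2-\xi(\lambda)^2\bigr)$ to both sides. □

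Part ii) gives a stopping criterion for every $k$. Let $UB$ be the best value found on the curve up to and including $x(\lambda_j)$. The search can stop if the right-hand side of ii), with $\lambda=\lambda_j$, is at least $UB$ for all $\tau\in[0,\xi_{max}-\xi(\lambda_j)]$, because all later points of the curve have $\tau$ in this interval. The test takes $O(1)$ operations. When $k\ge k_0$, it succeeds whenever $\lambda_j+k\xi(\lambda_j)\ge0$.

**Remark 3.1** By part i), the points $x(\lambda)$ are exactly the *optimal level solutions* of [7]. In the setting $D=I$, $h>0$, $l<u$ used there, the multipliers of the lower and upper bounds are the positive and negative parts of $x(\lambda)+c-\lambda h$. On an interval with $b_j>0$ we have $d\lambda/d\xi=1/b_j$, so the sensitivity formulas of [7, Theorem 2.2] follow by differentiating (2.1). The line $\lambda h-c$ also appears in [7, Section 3], where it improves the initialization when it meets the box. Lemma 2.1 shows that its projection onto the box contains the solution in every case.

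## 4 A lower bound on the computational cost

The cost in Theorem 3.1 is dominated by sorting. We show that no method of smaller order exists in the model of algebraic computation trees, which allows arithmetic operations, square roots and sign tests.

We use the following theorem of Ben-Or [3]: *an algebraic computation tree that decides membership in a set $W\subseteq\mathbb R^n$ with $N$ connected components has depth $\Omega(\log N-n)$.* The set $W$ below is the vertex set of the permutohedron, described through the classical majorization inequalities [14].

**Theorem 4.1** *Let $D=I$, $h=(1,\dots,1)^T$, $h_0=0$, $k=-1$ and $B=[0,1]^n$. Any algebraic computation tree that computes a minimizer or the optimal value of $P$ for every $c\in\mathbb R^n$ has depth $\Omega(n\log n)$.*

*Proof* Here $f(x)=c^Tx-\sum_{i<j}x_ix_j$ is affine in each variable, so its minimum is attained at a vector with entries in $\{0,1\}$. Let $\gamma_1\le\dots\le\gamma_n$ be the entries of $c$ in sorted order. Among such vectors with exactly $p$ ones, the least value of $f$ is

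$$E_p=\sum_{j=1}^p\bigl(\gamma_j-(j-1)\bigr),\qquad p=0,\dots,n.$$

Let $W$ be the set of vectors $c$ such that

$$\min_Bf\ge0,\qquad\sum_{j=1}^nc_j=\sum_{j=1}^n(j-1),\qquad\sum_{j=1}^nc_j^2=\sum_{j=1}^n(j-1)^2.$$

Membership in $W$ can be decided by solving $P$ and performing $O(n)$ further operations.

Every permutation of $(0,1,\dots,n-1)$ belongs to $W$. Conversely, let $c\in W$. Then all $E_p\ge0$ and $E_0=E_n=0$, so summation by parts gives

$$0=\sum_{j=1}^n\bigl(\gamma_j^2-(j-1)^2\bigr)=\sum_{j=1}^n(E_j-E_{j-1})(\gamma_j+j-1)=-\sum_{p=1}^{n-1}E_p\,(\gamma_{p+1}-\gamma_p+1).$$

Each factor $\gamma_{p+1}-\gamma_p+1$ is positive. Hence all $E_p$ vanish, and $\gamma_j=j-1$ for all $j$.

Thus $W$ consists of $n!$ points. By Ben-Or's theorem, the depth is at least $\Omega(\log n!-n)-O(n)=\Omega(n\log n)$. □

These instances are nonconvex for $n\ge2$, so the theorem gives no lower bound for the convex subclass.

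## 5 A more general problem

The curve (2.1) does not depend on the term $\frac12k(h^Tx+h_0)^2$ except through $h$. With the same data as before, consider

$$P_\varphi:\ \begin{cases}\min\ q(x)+\varphi(h^Tx+h_0)\\ x\in B\end{cases}$$

where $\varphi:\mathbb R\to\mathbb R$ is lower semicontinuous, so that a minimizer exists.

**Theorem 5.1** *Every minimizer of $P_\varphi$ lies on the curve (2.1). After $O(n\log n)$ operations, $P_\varphi$ reduces to the following at most $2n-1$ problems in one variable:*

$$\min_{0\le\theta\le\lambda_{j+1}-\lambda_j}\ \Bigl\{q(x(\lambda_j))+b_j\lambda_j\theta+\frac12b_j\theta^2+\varphi\bigl(\xi(\lambda_j)+b_j\theta\bigr)\Bigr\},\qquad j=1,\dots,m-1.$$

*Proof* Let $y$ be a minimizer, and choose $\lambda$ with $\xi(\lambda)=h^Ty+h_0$. The term in $\varphi$ has the same value at $y$ and at $x(\lambda)$, so Theorem 3.2 i) forces $y=x(\lambda)$. By (3.3), the displayed function is the objective at $x(\lambda_j+\theta)$. Its coefficients are updated in $O(1)$ operations per segment, as in Theorem 3.1. □

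The cost of solving these one-variable problems depends on $\varphi$.
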